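# The Computational Limit of Cost-Aware Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

CostIDS (Paria et al., 2020) is easy to compute because it values all information about the objective, whether or not that information bears on the optimum. We ask whether an efficient policy can be more selective, and find the few informative evaluations that the Bayes-optimal policy would buy. Unless Clique has a randomized fixed-parameter algorithm, the answer is no. For Gaussian priors on $n$ points, no polynomial-time policy comes within a factor $n^{1-\delta}$ of the optimal cost-weighted regret, and none matches the optimal simple regret with $n^{1-\delta}$ times the budget. The same holds with the maximum information gain $\gamma$ in place of $n$. Conversely, two budget-free rules, one of them a randomized CostIDS, lose only a factor $\gamma$ up to logarithms, for every prior and cost function. The best exponent of $\gamma$ achievable in polynomial time is therefore one.

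**Keywords:** Bayesian Optimization, Information Gain, Hardness of Approximation

## 1. Introduction

In cost-aware Bayesian optimization (BO), an experiment can be worth running even when its outcome is certain to be poor. It may be cheap, and it may reveal which expensive experiment to run next. Paria et al. (2020) designed CostIDS to exploit such experiments. Their rule descends from information directed sampling (IDS), but it replaces information about the maximizer with information about the whole function. This removes the entropy computations. It also means that the rule pays for information it does not need.

As an illustration, suppose that a laboratory has thousands of inexpensive assays. Each measures a property of interest plus a mixture of unknown systematic biases. No single assay is useful, but the biases cancel in the average of some small set of them. The Bayes-optimal policy runs that set. A rule that values all information runs assays until it has learned nearly all the biases. One might expect a better acquisition function, or enough lookahead, to close most of this gap.

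In this paper we ask how much of the gap can be closed in polynomial time. We use the two regrets of Paria et al., and compare with the best policy for the same prior, costs and budget.

**Our Contributions.** Our main result is that essentially none of the gap can be closed in the worst case. Every efficient policy loses a factor of nearly the maximum information gain (Theorem 4). The proof rests on a near-linear inapproximability result for sparse real solutions of linear systems (Proposition 5). We give rules that match this limit up to logarithms (Theorems 6 and 7). We also show that neither CostIDS as published nor the original IDS matches it (Proposition 9).

**Advantages.** The lower bound covers every polynomial-time method, including non-myopic ones, and uses only polynomially bounded numbers. The upper bounds allow any positive noise level and any costs, and the rules need not know the budget.

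## 2. Related Work

Paria et al. (2020) bound the cost-weighted regret in terms of the budget and the information gain, following Srinivas et al. (2010). Such bounds do not compare a rule with the best policy for a given prior. Astudillo et al. (2021) make that comparison for expected improvement (EI) and for EI per unit cost (Snoek et al., 2012), and show that both have unbounded approximation ratios. Their argument concerns those two rules, while ours concerns all efficient policies. Positive results are available for independent priors (Guha and Munagala, 2007; Xie et al., 2024).

IDS is due to Russo and Van Roy (2018), and Kirschner and Krause (2018) study it with the information measure used here. Kirschner et al. (2021) give a primal-dual interpretation and an asymptotically optimal frequentist variant. Proposition 1 is a cost-weighted form of the optimality condition behind that interpretation. Singhvi et al. (2026) prove first-order Bayes optimality of IDS in an isotropic Gaussian bandit whose horizon is proportional to its dimension. Foster et al. (2021) match minimax upper and lower bounds up to an estimation complexity, and Theorem 6 has a similar form for a single prior. Our examples use complementary signals, as in the learning traps of Liang and Mu (2020).

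For the sparsest real solution of a linear system in $N$ unknowns, the strongest inapproximability factor we know of is $2^{\log^{1-\delta}N}$, under assumptions on quasi-polynomial algorithms for NP (Amaldi and Kann, 1998; Foster et al., 2015). We obtain $N^{1-\delta}$ under a parameterized assumption. Results for codes and lattices do not apply directly, because a Gaussian posterior combines observations with arbitrary real coefficients. Our reduction encodes a clique by sums of vertex labels, in the spirit of Lin (2021). It hashes the labels with the expander of Kalev and Ta-Shma (2022), which builds on Guruswami et al. (2009).

## 3. Background

**Gaussian Processes.** Let $\mathcal X$ be a compact metric space, possibly finite, and let $f\sim\mathcal{GP}(\mu,\kappa)$ have continuous paths. Evaluating $x_t$ returns $y_t=f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. It costs $\lambda(x_t)$, where $\lambda$ is known, positive and continuous.

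Write $f^*=\max f$ and $\bar\sigma^2=\max_x\kappa(x,x)$. Let $\mu_t$ and $\sigma_t^2$ be the posterior mean and variance given the data $\mathcal D_{t-1}$. The expected gap and the information gain are

$$\Delta_t(x)=\mathbb E[f^*-f(x)\mid\mathcal D_{t-1}],\qquad I_t(x)=\tfrac12\log\big(1+\sigma_t(x)^2/\sigma^2\big).$$

The sum $\sum_t I_t(x_t)$ depends only on the points evaluated. Let $\gamma_\Lambda$ be its supremum over sequences of total cost at most $\Lambda$.

**Information Directed Sampling.** For a distribution $\pi$ on $\mathcal X$, write $\pi(g)=\int g\,d\pi$. The original IDS minimizes $\pi(\Delta_t)^2/\pi(J_t)$, where $J_t(x)$ is the posterior mutual information between the maximizer $x^*$ and an observation at $x$.

Paria et al. start from the deterministic rule $\operatorname{argmin}_x\Delta_t(x)^2/I_t(x)$. They then set $\mathcal U_t=\max(\mu_t+\sqrt{\beta_t}\sigma_t)$ and $\mathcal R_t=(\mathcal U_t-\mu_t)^2/\sigma_t^2$. CostIDS minimizes $\lambda\mathcal R_t$ subject to $\mathcal R_t\le\rho\min\mathcal R_t$, for a tolerance $\rho>1$.

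## 4. Budget-free Acquisition Rules

**Randomized CostIDS.** For cumulative regret we keep the information gain $I_t$, restore randomization and drop the tolerance:

$$x_t\sim\pi_t\in\operatorname*{argmin}_\pi\frac{\pi(\lambda\Delta_t)^2}{\pi(\lambda)\,\pi(I_t)}.\tag{1}$$

If some point has $\Delta_t=0$, the rule evaluates it. On point masses the ratio equals $\lambda\Delta_t^2/I_t$. Reweighting $\pi$ by $\lambda$ turns (1) into the usual IDS problem with information $I_t/\lambda$. On a finite domain it therefore has a minimizer supported on at most two points (Russo and Van Roy, 2018).

**Proposition 1** *Let $\Delta>0$ and $J\ge0$ be continuous, with $J\not\equiv0$. If $\pi$ minimizes $\pi(\lambda\Delta)^2/(\pi(\lambda)\pi(J))$, then*

$$\frac{2\lambda(x)\Delta(x)}{\pi(\lambda\Delta)}\ge\frac{\lambda(x)}{\pi(\lambda)}+\frac{J(x)}{\pi(J)}\tag{2}$$

*for all $x$, with equality $\pi$-almost everywhere. Hence, for every $\Lambda>0$,*

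$$\pi(\lambda\Delta)\le2\,\pi(J+\lambda/\Lambda)\,\min_x\frac{\lambda(x)\Delta(x)}{J(x)+\lambda(x)/\Lambda}.\tag{3}$$

The minimum in (3) is the lowest price, in regret, of gaining information or using up budget. Rule (1) pays at most twice this price for all budgets at once.

**A rule for simple regret.** Define

$$S_t=\mathbb E\big[f^*-\max_{i<t}f(x_i)\,\big|\,\mathcal D_{t-1}\big],\qquad \mathrm{EI}_t(x)=\mathbb E\big[(f(x)-\max_{i<t}f(x_i))_+\,\big|\,\mathcal D_{t-1}\big].$$

Take $x_1\in\operatorname{argmax}\mu$. For $t\ge2$, with the convention $0/0=0$, take

$$x_t\in\operatorname*{argmax}_x\frac{I_t(x)+\mathrm{EI}_t(x)/S_t}{\lambda(x)}.\tag{4}$$

## 5. Regret Bounds

We first define the benchmarks and the model of computation. We then state the lower bound and the matching upper bounds. Throughout, $\Lambda\ge2\lambda_{\max}$. Proofs are in Appendix B.

**Definition 2 (Regrets)** *Let $t_\Lambda$ be the last round at which the total cost is at most $\Lambda$. Following Paria et al., set*

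$$R_\Lambda=\sum_{t\le t_\Lambda}\lambda(x_t)\big(f^*-f(x_t)\big),\qquad s_\Lambda=\min_{t\le t_\Lambda}\big(f^*-f(x_t)\big).$$

*Let $R^*_\Lambda$ and $s^*_\Lambda$ be the infima of $\mathbb E[R_\Lambda]$ and $\mathbb E[s_\Lambda]$ over all policies.*

**Definition 3 (Efficiency)** *An instance with $n=|\mathcal X|<\infty$ is* bounded *if $\sigma=1$, $\lambda\ge1$, and the values of $\mu,\kappa,\lambda,\Lambda$ are rationals of absolute value at most $n^{13}$. A policy is* efficient *if it is a randomized algorithm that chooses $x_t$ in time polynomial in $t$ and the length of the instance. It is given the instance, including $\Lambda$, and access to the binary digits of past observations.*

**Assumption 1** *There are no function $g$ and constant $C$ for which a bounded-error randomized algorithm decides, in time $g(k)|V|^C$, whether a graph on a vertex set $V$ has a $k$-clique.*

This is the randomized form of $\mathrm{FPT}\ne\mathrm W[1]$. It follows from the randomized exponential time hypothesis, by the reduction of Chen et al. (2006).

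**Theorem 4** *Under Assumption 1, for every $\delta\in(0,1)$, neither of the following is achieved by an efficient policy on all sufficiently large bounded instances:*

*(a) $\mathbb E[R_\Lambda]\le n^{1-\delta}(R^*_\Lambda+1)$;*

*(b) $\mathbb E[s_{\Lambda'}]\le n\,(s^*_\Lambda+n^{-9})$, where $\Lambda'=n^{1-\delta}\Lambda$.*

The instances formalize the assay example. Part (a) holds when the assays are far cheaper than the other experiments, and both parts hold even when all costs are equal. The biases come from the following construction.

**Proposition 5** *Fix $\delta\in(0,1)$ and $k\ge3$. Take a graph with at least one edge and with $|V|$ large in terms of $k$ and $\delta$. In time $|V|^{O(1/\delta)}$, with an absolute constant in the exponent, one can build a $\{0,\pm1\}$ matrix $A$ with $N\ge|V|$ columns and at most $N^2$ rows such that:*

*(i) if the graph has a $k$-clique, some nonempty set of at most $N^\delta$ columns sums to zero;*

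*(ii) otherwise, $\|Az\|_1\ge\|z\|_1$ for every real $z$ with at most $N^{1-\delta}$ nonzero entries.*

In particular, under Assumption 1 the sparsest solution of $Az=0$, $\sum_jz_j=1$ cannot be approximated within $N^{1-2\delta}$ in polynomial time.

The upper bounds need no complexity assumption and hold in the full setting of Section 3.

**Theorem 6** *For every $\varepsilon>0$, rule (1) satisfies*

$$\mathbb E[R_\Lambda]\le324\,(\gamma_{2\Lambda}+2)\,\log(e+\bar\sigma\Lambda/\varepsilon)\,(R^*_\Lambda+\varepsilon).$$

**Theorem 7** *Let $\varepsilon>0$ and $L=\log\big(e+(\bar\sigma+\Delta_1(x_1))/\varepsilon\big)$. If $\Lambda'\ge80L(\gamma_{\Lambda'}+L)\Lambda$, then rule (4) satisfies*

$$\mathbb E[s_{\Lambda'}]\le5s^*_\Lambda+3\varepsilon.$$

For a fixed squared exponential kernel on $[0,1]^d$ and fixed noise, $\gamma_\Lambda=O(\log^{d+1}(\Lambda/\lambda_{\min}))$ (Srinivas et al., 2010). In that case, whatever rate cheap evaluations make possible, these rules attain it up to polylogarithmic factors in regret or budget.

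**Corollary 8** *On bounded instances, efficient policies achieve (a) and (b) of Theorem 4 with $n^{1-\delta}$ replaced by $O((\gamma_{2\Lambda}+1)\log n)$ and $O((\gamma_{\Lambda'}+\log n)\log n)$, respectively. Both factors are $O(n\log^2n)$. Under Assumption 1, the exponent of $\gamma$ cannot be lowered in either, even at the expense of further powers of $\log n$.*

## 6. A Synthetic Example

We compare the rules analytically on four points with unit costs, $\sigma=1$ and integer budget $T$. Let $\theta,\eta$ be independent standard normals, let $M=T^{1/4}\log T$, and set

$$f(\pm)=\pm T^{-1/2}\theta,\qquad f(v)=-M+T^{1/4}\eta,\qquad f(u)=f(v)+T^{1/8}\theta.$$

The points $u$ and $v$ reveal $\theta$ together, but neither reveals much alone.

**Proposition 9** *As $T\to\infty$, we have $\gamma_{2T}=O(\log T)$ and $R^*_T=O(T^{1/4}\log T)$, so rule (1) has expected regret $O(T^{1/4}\log^3T)$. Each of the following has expected regret $\Omega(\sqrt T)$:*

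- *CostIDS, with any $\rho$ and any $0<\beta_t\le(\log T)^2/8$;*
- *the deterministic rule $\operatorname{argmin}\Delta_t^2/I_t$;*
- *the original IDS.*

With unit costs, rule (1) differs from the original IDS only in its information measure. Theorem 6 would therefore be false with information about the maximizer.

## 7. Conclusion

We showed that, under a standard complexity assumption, the best competitive ratio of efficient cost-aware BO is linear in the information gain, up to subpolynomial factors. Valuing all information, as CostIDS does, thus loses almost nothing in the worst case against any other tractable choice. Our hard instances use a constructed covariance and a polynomially large signal-to-noise ratio. They do not determine the best ratio for a fixed kernel, such as a Matérn kernel.

## Appendix A. Gaussian Processes

We use two standard facts (Boucheron et al., 2013). By the Gaussian Poincaré inequality, the maximum of $f$ over any fixed set has standard deviation at most $\bar\sigma$. This also holds under every posterior. The second fact is the variational inequality $\mathbb E_QY\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^Y$.

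The next lemma says that a policy which has gathered little information cannot do much better than a fixed plan, even if its loss comes from rare events. We regard a policy as a deterministic function of a random seed and the observations.

**Lemma 10** *Let $P=\mathcal{GP}(\mu,\kappa)$, $v(x)=\kappa(x,x)/\sigma^2$ and $L\ge\log(e+b/\varepsilon)$, where $b\ge0$ and $\varepsilon>0$. Run a policy until a bounded stopping time $\tau$ for which $\sum_{i\le\tau}v(x_i)\le1/(12L)$ always holds. Let $H$ consist of the seed and $y_1,\dots,y_\tau$.*

*Let $G(f,H)\ge0$. Suppose that for each fixed $H$, the function $G(\cdot,H)$ has mean at least $m$ and standard deviation at most $2b$ under $P$. Then*

$$m\le\varepsilon+4.5\,\mathbb E[G(f,H)].$$

**Proof** Assume $m>\varepsilon$. Let $\mathbb E_0$ refer to a run in which $y_i=\mu(x_i)+\sigma\xi_i$, with independent standard normals $\xi_i$. Put $g=(f-\mu)/\sigma$. Changing measure for each fixed $f$ gives

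$$\mathbb E[G]=\mathbb E_0\int GZ\,dP,\qquad \log Z=\sum_{i\le\tau}g(x_i)\xi_i-\frac12\sum_{i\le\tau}g(x_i)^2.$$

Fix $H$, and let $Q$ be the probability measure with $dQ\propto G\,dP$. Since $\sqrt e\,(1+4u^2)\le(e+u)^3$ for $u\ge0$,

$$\mathrm{KL}(Q\|P)\le\log\int(dQ/dP)^2dP\le\log(1+4b^2/\varepsilon^2)\le3L-\tfrac12.$$

If $Y$ is standard normal under $P$, then $\mathbb E_Pe^{Y^2/4}=\sqrt2$, so the variational inequality gives $\mathbb E_QY^2\le12L$. Apply this, after scaling, to each $g(x_i)$ and to $\sum_ig(x_i)\xi_i$. Writing $V_H$ for the variance of the latter under $P$, we get

$$\mathbb E_Q\log Z\ge-\sqrt{12LV_H}-\tfrac12.$$

Orthogonality of martingale increments and Fubini's theorem give $\mathbb E_0V_H=\mathbb E_0\sum_{i\le\tau}v(x_i)\le1/(12L)$. By Jensen's inequality,

$$\mathbb E[G]\ge m\,\mathbb E_0\exp(\mathbb E_Q\log Z)\ge me^{-3/2}\ge m/4.5.\qquad\blacksquare$$

## Appendix B. Missing Proofs

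### B.1 The lower bound

The following lemma is a pointwise form of the expansion theorem of Kalev and Ta-Shma (2022). The proof follows their method.

**Lemma 11** *Fix an integer $D\ge3$ and $\eta\in(0,1)$, and let $q$ be a sufficiently large prime. Let $S\subset\mathbb F_q[X]$ consist of at most $q^{D-2}$ polynomials of degree less than $2D$. There are sets $\mathrm{Bad}(g)\subset\mathbb F_q$ of size at most $\eta q$, for $g\in S$, such that for every $a\in\mathbb F_q$, reduction modulo $(X-a)^D$ is injective on $\{g\in S:a\notin\mathrm{Bad}(g)\}$.*

**Proof** Assume $S\neq\emptyset$ and let $h=\lfloor\eta q/(2D^2)\rfloor$. For $F\in\mathbb F_q[Y_0,\dots,Y_{D-1}]$ of degree less than $h$ in each variable, put

$$F[g]=F(g,g',\dots,g^{(D-1)})\in\mathbb F_q[X].$$

This has degree less than $\eta q$. Requiring $F[g]=0$ for all $g\in S$ imposes at most $q^{D-1}$ linear conditions on $h^D$ coefficients. For large $q$ there is therefore a nonzero solution $F_0$.

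Let $F_{t+1}$ be the partial derivative of $F_t$ in the highest-indexed variable that it contains. Individual degrees are below $q$, so the sequence ends at a nonzero constant. Let $t(g)$ be the least $t$ with $F_{t+1}[g]\ne0$, and let $\mathrm{Bad}(g)$ be the set of roots of that polynomial.

Suppose that $g\ne\tilde g$ agree modulo $(X-a)^D$ and that $a$ is bad for neither. Then $F_j[g](a)=F_j[\tilde g](a)$ for all $j$. Considering the first $j$ at which this value is nonzero gives $t(g)=t(\tilde g)=:t$.

Let $Y_r$ be the highest variable in $F_t$. Write $\tilde g-g=c(X-a)^w+\cdots$ in increasing powers of $X-a$, with $c\ne0$ and $D\le w<2D$. Since $w>r$, Taylor expansion shows that the coefficient of $(X-a)^{w-r}$ in $F_t[\tilde g]-F_t[g]$ is

$$c\,w(w-1)\cdots(w-r+1)\,F_{t+1}[g](a).$$

This is nonzero for $q>2D$. But $F_t[\tilde g]=F_t[g]=0$, a contradiction. $\blacksquare$

**Proof (Proposition 5)** Take a prime $q\in[|V|^{1/k},2|V|^{1/k}]$ and let $D=\lceil4k/\delta\rceil$. Let $U$ be the set of polynomials over $\mathbb F_q$ of degree less than $D$, and identify $V$ with a subset of $U$. For $a\in\mathbb F_q$ define

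$$h_a(v)=X^Dv\bmod(X-a)^D.$$

For $u\in U$, the remainder of $u+X^Dv$ modulo $(X-a)^D$ is $u+h_a(v)$.

*Columns.* A column is specified by:

- a pair $e=\{i,j\}\subset[k]$;
- values $a_l\in\mathbb F_q$ for $l\notin e$;
- an element $u\in U$;
- adjacent vertices $v_i,v_j$ assigned to positions $i,j$.

Columns that share the first two items form a *table*. A *seed* $a\in\mathbb F_q^k$ selects, for each pair, the table that agrees with it. It gives each column of that table the *digest* $u+h_{a_i}(v_i)+h_{a_j}(v_j)\in U$. Each table is selected by $q^2$ seeds, one for each $(a_i,a_j)$.

*Rows.* For a vector $z$ indexed by columns, let $z^a_{ij}(c,v)$ be the sum of $z$ over those columns of the selected table for $\{i,j\}$ that have digest $c$ and $v_i=v$. The entries of $Az$ are

$$z^a_{ij}(c,v)-z^a_{ij'}(c,v),$$

for all seeds $a$, all $c\in U$ and $v\in V$, and all distinct $i,j,j'$ with $j<j'$.

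*Size.* We have $|V|\le q^k$, and $q$ is large in terms of $k$ and $\delta$. Hence $q^D\le N\le q^{D+3k}=|V|^{O(1/\delta)}$. There are at most $k^3q^{D+2k}\le N^2$ rows. There are at most $q^k\le N^\delta$ tables. Finally, $N^{1-\delta}\le q^{D+3k-\delta D}\le q^{D-2}$.

*Part (i).* Given a clique $v_1,\dots,v_k$, choose from each table the column with vertices $v_i,v_j$ and $u=\sum_{l\notin e}h_{a_l}(v_l)$. Under any seed, the chosen columns of the selected tables all have digest $\sum_lh_{a_l}(v_l)$ and name consistent vertices. So the chosen columns sum to zero.

*Part (ii).* Suppose that there is no $k$-clique and that $z$ has at most $q^{D-2}$ nonzero entries. Set $\eta=1/(16k^3)$.

Consider the support of $z$ in one table. Apply Lemma 11 to its polynomials $u+X^Dv_j$. Then, for each value of $a_j$, apply it to its polynomials $u+h_{a_j}(v_j)+X^Dv_i$. Call a column of the support *good* for $(a_i,a_j)$ if $a_j$ is not bad for it in the first application and $a_i$ is not bad for it in the second.

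Each column is good for all but a fraction $2\eta$ of the pairs $(a_i,a_j)$. Good columns of one table have distinct digests. Indeed, the second application recovers $v_i$ and $u+h_{a_j}(v_j)$ from the digest, and the first then recovers $u$ and $v_j$.

Fix a seed $a$. Let $W(a)$ be the $\ell_1$ norm of $z$ on the selected tables, and let $B(a)$ be the part carried by columns that are not good. Let $E(a)$ be the $\ell_1$ norm of $Az$ on the rows with seed $a$.

Set the entries that are not good to zero, and let $E_c$ be the resulting $\ell_1$ norm on the rows with seed $a$ and digest $c$. A column occurs in fewer than $2k$ rows with seed $a$, so

$$\sum_cE_c\le E(a)+2kB(a).$$

Fix $c$. For each pair $e$, let $w_e$ be the absolute value of $z$ at the good column with digest $c$, or zero if there is none. If $e$ and $e'$ share a position, then $|w_e-w_{e'}|\le E_c$. If both columns exist and name different vertices at that position, then also $w_e\le E_c$.

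Either some $w_e$ is zero or such a disagreement occurs, since otherwise the columns would describe a $k$-clique. Thus $\min_ew_e\le E_c$. Any two pairs both meet some third pair, so $\max_ew_e\le3E_c$. Summing over $e$ and $c$,

$$W(a)\le B(a)+3\binom k2\big(E(a)+2kB(a)\big)\le2k^2E(a)+4k^3B(a).$$

Now sum over seeds. We have $\sum_aW(a)=q^2\|z\|_1$, $\sum_aE(a)=\|Az\|_1$ and $\sum_aB(a)\le2\eta q^2\|z\|_1$. Hence $q^2\|z\|_1\le4k^2\|Az\|_1$, which proves (ii) since $q\ge2k$. $\blacksquare$

**Proof (Theorem 4)** Given a graph, take $A$ from Proposition 5 with parameter $\delta/4$. Write $A_j$ for its columns, and put $m=\lfloor N^{1-\delta/4}\rfloor$ and $\ell=\lceil\log_2N\rceil$. Let $\theta\in\mathbb R^\ell$ and $w_1,\dots,w_\ell$ be independent standard Gaussian vectors.

The domain consists of *candidates* $b\in\{\pm1\}^\ell$ and *assays* $(i,j)\in[\ell]\times[N]$, with

$$f(b)=N^{-7}\langle b,\theta\rangle,\qquad f(i,j)=-N^5+N\theta_i+N^3\langle A_j,w_i\rangle.$$

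The noise variance is one, and each assay costs one. For (a), let $\Lambda=N^{13}$ and give the candidates any common integer cost in $[1,\Lambda/2]$. For (b), let the candidates cost one and let $\Lambda=\ell\lfloor N^{\delta/4}\rfloor+1$. These instances are bounded, and $N\le n\le(\ell+2)N$.

Each assay has standard deviation at most $2N^4$. Hence, with probability $1-e^{-\Omega(N^2)}$, every assay has gap at least $N^5/2$. Also $f^*\ge N^{-7}\|\theta\|_1$, and the difference has expectation $e^{-\Omega(N^2)}$.

*Graphs with a clique.* For each $i$, evaluate the assays indexed by the set in Proposition 5(i), and average the results. The terms in $w_i$ cancel, so we obtain $\theta_i$ with Gaussian error of variance at most $N^{-2}$. Then evaluate the candidate given by the estimated signs until the budget ends.

We have $\mathbb E[|\theta_i|;\text{wrong sign}]\le\int|u|e^{-N^2u^2/2}du=2N^{-2}$. So that candidate has expected gap $O(\ell N^{-9})$. This gives $R^*_\Lambda=O(\ell N^{5+\delta/4})$ in (a) and $s^*_\Lambda=O(\ell N^{-9})$ in (b).

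A policy satisfying (a) thus has $\mathbb E[R_\Lambda]=O(\ell^2N^{6-3\delta/4})$, and one satisfying (b) has $\mathbb E[s_{\Lambda'}]=O(\ell^2N^{-8})$. By Markov's inequality, with probability $1-o(1)$,

$$R_\Lambda<mN^5/4\ \text{ in (a)},\qquad s_{\Lambda'}<N^{-7}\ell^{-2}\ \text{ in (b)}.\tag{5}$$

*Graphs without a clique.* We show that (5) has probability $o(1)$ for every policy. Let $H$ be the history up to the $m$th assay or the end of the budget, whichever comes first. In (b) the budget is $\Lambda'=O(\ell^2N^{1-3\delta/4})\le m$, so $H$ is the whole run. Let $P_\theta$ be the law of $H$ given $\theta$.

First fix a sequence of at most $m$ assays and at most $N^{13}$ candidates. Given $\theta$, its observations are Gaussian. Their covariance $\Sigma$ does not depend on $\theta$, and their mean is shifted by a vector $\nu$ relative to $\theta=0$. The matrix $\Sigma$ has one block for each $i$ and an identity block for the candidates.

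If block $i$ contains assays $j_1,\dots,j_p$, its contribution to $\nu^\top\Sigma^{-1}\nu$ is

$$\sup_{\zeta\ne0}\frac{N^2\theta_i^2(\sum_t\zeta_t)^2}{N^6\|\sum_t\zeta_tA_{j_t}\|_2^2+\|\zeta\|_2^2}\le\frac{\theta_i^2}{N^2}.$$

To see this, set $z_j=\sum_{t:j_t=j}\zeta_t$. This vector has at most $m$ nonzero entries and $A$ has at most $N^2$ rows, so

$$\Big|\sum_t\zeta_t\Big|\le\|z\|_1\le\|Az\|_1\le N\|Az\|_2.$$

The candidates contribute at most $N^{13}N^{-14}\ell\|\theta\|_2^2$. In total, $\nu^\top\Sigma^{-1}\nu\le2\ell\|\theta\|_2^2/N$.

Now let the points be chosen adaptively. Given $\theta$ and the past, each observation is Gaussian with a variance that does not depend on $\theta$. Its mean shift relative to $\theta=0$ depends only on $\theta$ and the points chosen. By Cholesky factorization, the squared standardized shifts along any path sum to $\nu^\top\Sigma^{-1}\nu$ for that path. The chain rule therefore gives

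$$\mathrm{KL}(P_\theta\|P_0)\le\ell\|\theta\|_2^2/N.$$

By Pinsker's inequality, the law of $(\theta,H)$ is within $o(1)$ in total variation of a law under which $H$ is independent of $\theta$. We may compute probabilities of events in $(\theta,H)$ under that law.

In (a), if $m$ assays are made, then $R_\Lambda\ge mN^5/2$ outside the exponentially unlikely event above. Otherwise at least $\Lambda/2-m\ge\Lambda/4$ is spent on candidates. Let $\bar b\in[-1,1]^\ell$ be their average. Then

$$R_\Lambda\ge\frac{N^6}4\sum_i\big(|\theta_i|-\bar b_i\theta_i\big).$$

Given $H$, the summands are independent and nonnegative, and each is at least one with probability at least $\mathbb P(\theta_1\ge1)$. So $R_\Lambda\ge N^6/4$ except with probability $o(1)$.

In (b), the candidate $\operatorname{sign}\theta$ is evaluated with probability at most $m2^{-\ell}+o(1)=o(1)$. Every other candidate has gap at least $2N^{-7}\min_i|\theta_i|$, and $\mathbb P(\min_i|\theta_i|<\ell^{-2})\le1/\ell$. In both cases (5) has probability $o(1)$.

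*Deciding Clique.* Sample $f$, simulate the policy for at most $N^{13}$ rounds, and test (5). The policy reads polynomially many digits. Each observation has conditional density at most one, so it is unlikely to lie near a rounding boundary. Sampling to polynomially many more digits therefore reproduces the exact run with probability $1-o(1)$. The bounds above leave a factor of two of slack in (5), so the test also tolerates rounding.

This decides $k$-Clique in time $|V|^C$, with $C$ independent of $k$, once $|V|$ is large in terms of $k$. Smaller graphs are handled by exhaustive search. This contradicts Assumption 1. $\blacksquare$

### B.2 The upper bounds

**Proof (Proposition 1)** Differentiate the logarithm of the ratio along $(1-h)\pi+h\delta_x$ at $h=0$. The derivative is nonnegative, which is (2). Both sides of (2) have $\pi$-mean two, so equality holds almost everywhere. The right side of (2) is at least $(J(x)+\lambda(x)/\Lambda)/\pi(J+\lambda/\Lambda)$, which gives (3). $\blacksquare$

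**Proof (Theorem 6)** Fix a comparison policy, and let $\phi(f)$ be its expected $R_\Lambda$ on the function $f$. Put $L=\log(e+\bar\sigma\Lambda/\varepsilon)$ and

$$p_t=\min_x\frac{\lambda(x)\Delta_t(x)}{I_t(x)+\lambda(x)/\Lambda}.$$

We first show that

$$p_t\le\mathbb E[\Phi\mid\mathcal D_{t-1}],\qquad\text{where }\Phi=162L\,(\phi(f)+\varepsilon).\tag{6}$$

Fix $\mathcal D_{t-1}$, let $P$ be the posterior, and put $v=\sigma_t^2/\sigma^2$. Run the comparison policy from its beginning on $f\sim P$, with fresh noise. Call its points $x'_i$.

Let $\tau$ be the largest $j\ge0$ for which $\sum_{i\le j}v(x'_i)\le1/(12L)$ and $\sum_{i\le j}\lambda(x'_i)\le\Lambda/2$. The point $x'_{j+1}$ is determined by the seed and the first $j$ observations. So $\tau$ is a bounded stopping time, and

$$G=\sum_{i\le\tau+1}\lambda(x'_i)\big(f^*-f(x'_i)\big)$$

is a function of $f$ and the stopped history. These evaluations cost at most $\Lambda/2+\lambda_{\max}\le\Lambda$. Hence the expectation of $G$ is at most $\mathbb E[\phi(f)\mid\mathcal D_{t-1}]$. For a fixed history, its standard deviation is at most $2\bar\sigma\Lambda$.

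One of the two limits is exceeded at step $\tau+1$. By subadditivity of $u\mapsto\log(1+u)$,

$$\sum_{i\le\tau+1}\Big(I_t(x'_i)+\frac{\lambda(x'_i)}\Lambda\Big)\ge\min\Big\{\frac12\log\Big(1+\frac1{12L}\Big),\frac12\Big\}\ge\frac1{36L}.$$

So for each fixed history, $G$ has $P$-mean at least $p_t/(36L)$. Lemma 10 now gives (6).

Return to rule (1). Let $\chi_t$ indicate that its first $t-1$ evaluations cost at most $\Lambda$. The rounds with $\chi_t=1$ cost at most $2\Lambda$ in total, and $x_t$ is independent of $f$ given $\mathcal D_{t-1}$. By (3) and then (6),

$$\begin{aligned}
\mathbb E[R_\Lambda]&\le\mathbb E\sum_t\chi_t\,\pi_t(\lambda\Delta_t)\\
&\le2\,\mathbb E\sum_t\chi_t\,p_t\big(I_t(x_t)+\lambda(x_t)/\Lambda\big)\\
&\le2\,\mathbb E\Big[\Phi\sum_t\chi_t\big(I_t(x_t)+\lambda(x_t)/\Lambda\big)\Big]\le2(\gamma_{2\Lambda}+2)\,\mathbb E[\Phi].
\end{aligned}$$

Take the infimum over comparison policies. $\blacksquare$

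**Proof (Theorem 7)** Let $\phi(f)$ be the expected $s_\Lambda$ of a comparison policy on $f$, and put $\alpha=1/(36L\Lambda)$. Call a round $t\ge2$ *settled* if $S_t\le\varepsilon$ or if all scores in (4) are at most $\alpha$. We claim that in a settled round

$$S_t\le2\varepsilon+5\,\mathbb E[\phi(f)\mid\mathcal D_{t-1}].\tag{7}$$

Suppose that all scores are at most $\alpha$. Then $I_t\le1/36$, so $\sigma_t^2/\sigma^2\le3I_t\le3\alpha\lambda$. Every fixed nonempty sequence $(x'_i)$ of cost at most $\Lambda$ therefore has $\sum_i\sigma_t(x'_i)^2/\sigma^2\le1/(12L)$. By the usual submodularity bound (Nemhauser et al., 1978), it also has

$$\mathbb E\big[f^*-\max_if(x'_i)\,\big|\,\mathcal D_{t-1}\big]\ge S_t-\sum_i\mathrm{EI}_t(x'_i)\ge\tfrac{35}{36}S_t.$$

Apply Lemma 10 to a fresh run of the comparison policy under the posterior, with $\tau=t_\Lambda$, $G=s_\Lambda$ and $b=\bar\sigma$. This proves (7).

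Let $T=t_{\Lambda'}$, and let $t_0$ be the first settled round of rule (4). Simple regret never increases along a run. Summing (7) over the events $\{t_0=t\le T\}$ gives

$$\mathbb E[s_{\Lambda'};\,t_0\le T]\le2\varepsilon+5\,\mathbb E[\phi(f)].$$

Put $e_t=\mathrm{EI}_t(x_t)/S_t$. On $\{t_0>T\}$, each point chosen in rounds $2,\dots,T$ has score at least $\alpha/2$. These rounds cost at least $\Lambda'-\Lambda$, so

$$\sum_{t=2}^Te_t\ge\frac\alpha2(\Lambda'-\Lambda)-\gamma_{\Lambda'}\ge L.$$

We have $\mathbb E[S_{t+1}\mid\mathcal D_{t-1},x_t]=(1-e_t)S_t$. Thus $S_{t+1}\exp(\sum_{i=2}^te_i)$ is a nonnegative supermartingale for the filtration generated by $(\mathcal D_t,x_{t+1})$. Its initial mean is $\Delta_1(x_1)$, and $T$ is a bounded stopping time. Optional stopping gives

$$\mathbb E[s_{\Lambda'};\,t_0>T]\le e^{-L}\Delta_1(x_1)\le\varepsilon.$$

Add the two bounds and take the infimum over comparison policies. $\blacksquare$

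**Proof (Corollary 8)** The sum $\sum_tI_t(x_t)$ equals $\frac12\log\det(\mathrm{Id}+K)$, where $K$ is the kernel matrix of the evaluated points. This matrix has rank at most $n$. So $\gamma=O(n\log n)$ at every budget polynomial in $n$, and the last assertion follows from Theorem 4. It remains to implement the rules.

Posterior means and covariances can be computed to exponential accuracy. The quantities $\Delta_t$, $S_t$ and $\mathrm{EI}_t$ are expectations of Lipschitz functions of a Gaussian vector with polynomially bounded variances. Polynomially many samples estimate them to any inverse polynomial accuracy, with failure probability at most $n^{-100}$ over the whole run. By the Cauchy–Schwarz inequality, failures add $O(n^{-20})$ to either expected regret.

For (1), use positive rational estimates with $\Delta_t\le\hat\Delta_t\le\Delta_t+1/\Lambda$ and $I_t\le\hat I_t\le I_t+1/\Lambda$, and minimize over mixtures of two points. Apply (3) to the estimates. Since $\lambda\ge1$, this gives

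$$\pi_t(\lambda\Delta_t)\le4(p_t+1)\,\pi_t(I_t+\lambda/\Lambda).$$

The proof of Theorem 6, with $\varepsilon=1$, then applies with a larger constant.

For (4), take $\varepsilon=n^{-9}$, so that $L=O(\log n)$. Before the first settled round we have $S_t>\varepsilon$, so the scores can be estimated within $\alpha/4$. The chosen point then has score at least $\alpha/2$, which is all that the proof of Theorem 7 uses. $\blacksquare$

### B.3 The example

**Proof (Proposition 9)** The kernel has rank two, so $\gamma_{2T}=O(\log T)$. Call a quantity *negligible* if it is $T^{-\omega(1)}$. The difference $f^*-T^{-1/2}|\theta|$ lies between $0$ and $f(u)_++f(v)_+$, so its mean is negligible.

Evaluate $u$ and $v$ once each, and then follow the sign of the difference of the observations. This estimates $\theta$ with error variance $2T^{-1/4}$. The expected regret is $O(M)+T^{1/2}\,O(T^{-1/4})$, which bounds $R_T^*$. Theorem 6 gives the bound for rule (1).

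Call a round $t\le T$ *quiet* if only $\pm$ have been evaluated and the posterior mean of $\theta$ lies in $[-1,1]$. In such a round, $\theta$ has posterior variance in $[1/2,1]$ and $\eta$ is still an independent standard normal. The posterior probability that $x^*\ne\operatorname{sign}\theta$ is negligible. Uniformly over quiet rounds,

$$\Delta_t(\pm)=\Theta(T^{-1/2}),\qquad\Delta_t(u),\Delta_t(v)\ge M/2.$$

We check that none of the three rules chooses $u$ or $v$ in a quiet round.

*CostIDS.* We have $\mathcal R_t\ge\beta_t$, with equality exactly at the maximizers of the upper confidence bound. With unit costs, CostIDS chooses such a point. The bound is at most $-M/2+T^{1/8}<0$ at $u$ and $v$, and it is nonnegative at one of $\pm$.

*The deterministic rule.* The ratio $\Delta_t^2/I_t$ is $O(1)$ at $\pm$, and it is $\Omega(M^2/\log T)$ at $u$ and $v$.

*The original IDS.* Let $y$ be an observation at $+$, and let $C=\{x^*=+\}$. The law of $y$ is Gaussian with variance at most two. Data processing and the variational inequality give

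$$J_t(+)\ge\mathbb P(C)\,\mathrm{KL}(P_{y\mid C}\|P_y)\ge\tfrac14\operatorname{Cov}(\mathbf 1_C,y)^2=\Omega(1/T).$$

For an observation $y$ at $u$ or $v$,

$$J_t\le I(\theta;y)+H(x^*\mid\theta)\le T^{-1/4}.$$

Here the mutual information is at most $T^{-1/4}/2$, and the conditional entropy is negligible by Fano's inequality. So $J_t/\Delta_t$ is $\Omega(T^{-1/2})$ at $+$ and $O(T^{-1/2}/\log T)$ at $u$ and $v$. By (2), the IDS distribution $\pi$ is supported on the maximizers of $1/\Delta_t+J_t/(\pi(J_t)\Delta_t)$. Both terms are larger at $+$ than at $u$ or $v$.

Finally, stop the posterior mean of $\theta$ when it leaves $[-1,1]$, or after $T$ observations. Only $\pm$ have been evaluated by then, so the posterior variance is at least $1/2$. The stopped mean therefore has second moment at most $1/2$. By Markov's inequality, all $T$ rounds are quiet with probability at least $1/2$. Each quiet round has conditional expected regret $\Omega(T^{-1/2})$, which gives $\Omega(\sqrt T)$ in total. $\blacksquare$
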